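# The Price of Replaying Counterfactual Experience in Stochastic Games with Reward Machines

Claude

*Autonomous unpublished manuscript*

## Summary

A known reward machine lets a learner turn one observed transition into one experience for every machine state. This paper asks how much those experiences are worth. They all contain the same randomness, and a learner that replays them to convergence can overfit. We determine the worst-case cost of this overfitting in cooperative, competitive and mixed games. We then show that a different use of the same data removes the cost, up to logarithmic factors.

## Contribution(s)

Sample sizes count transitions per state–joint-action pair. Here $H=1/(1-\gamma)$, $S$ is the set of environment states, $U$ is the set of joint machine states, and the goal is a stationary $\epsilon$-Nash equilibrium. *Replay* means solving the empirical game exactly.

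1. A two-agent game with $|U|=\Theta(|S|)$ in which replay needs $\Omega(|U|H^3/\epsilon^2)$ samples, with a matching upper bound.
   **Context:** The finite-time bounds for CROM (CROM, 2026) grow only logarithmically with $|U|$, apart from the covering time.
2. A proof that replay has worst-case complexity $\tilde\Theta(H^3/\epsilon^2+H^3/\epsilon)$ in cooperative and two-agent competitive games.
   **Context:** With one agent and Markovian rewards, the second term is absent (Li et al., 2020; Zurek & Chen, 2026).
3. A centralized, computationally inefficient learner that uses $H^3\epsilon^{-2}\ln(2|U|)$ samples in every general-sum game, up to logarithmic factors that do not involve $|U|$. A matching lower bound holds for all learners, on games with $\ln|U|=\Theta(|S|)$.
   **Context:** Uniform convergence costs a factor $|S|$, and private multiplicative weights has a cubic dependence on the inverse accuracy.

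## Abstract

We study counterfactual experience in discounted stochastic games with known reward machines, given $n$ independent transitions from each state–joint-action pair. In a two-agent general-sum game, solving the empirical game exactly can require $n=\Omega(|U|H^3/\epsilon^2)$ to produce an $\epsilon$-equilibrium. Up to logarithms, this is the cost of collecting real experience separately in every machine state. In cooperative and two-agent competitive games, the worst-case requirement is $\tilde\Theta(H^3/\epsilon^2+H^3/\epsilon)$. Neither loss is inherent in the data. A centralized learner with unrestricted computation finds a stationary $\epsilon$-equilibrium of any such game with $n=\tilde O(H^3/\epsilon^2)$, for every $0<\epsilon\le H$. Its only dependence on $|U|$ is one logarithm, which is necessary when equilibrium is required at every state.

## 1 Introduction

Reward machines (RMs) describe temporally extended tasks by finite automata. The environment's dynamics do not depend on the automaton's state, so a transition observed in one RM state can be relabelled as a transition in any other (Toro Icarte et al., 2018; 2022). The CROM paper (CROM, 2026) brings this idea to general-sum stochastic games. Its analysis counts every relabelled transition as a visit, and its deep variants store all of them in a replay buffer.

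How far can guarantees of this kind be improved? The natural target is the optimal rate for one agent with Markovian rewards, about $H^3/\epsilon^2$ samples per state–action pair. The natural method is to replay the buffer until the agents reach an equilibrium of their data.

There are two obstacles. First, one agent can react to noise in the buffer, and another can then evaluate that reaction against the same noise. Second, even a lone agent can use its RM to wager that an outcome will recur. Every outcome in the buffer looks like a good wager, so the agent pays repeatedly to look for one.

We measure both effects, and give a learner that avoids them. The table shows the resulting worst-case sample sizes, up to logarithmic factors.

| Games | Replay | Best learner |
|---|---|---|
| Cooperative, or two-agent competitive | $H^3/\epsilon^2+H^3/\epsilon$ | $H^3/\epsilon^2$ |
| General-sum | $\lvert S\rvert H^3/\epsilon^2$, attained with $\lvert U\rvert=\Theta(\lvert S\rvert)$ | $H^3/\epsilon^2$ |

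## 2 Background

A finite stochastic game has $N$ agents, a state set $S$ with $|S|\ge2$, and a discount factor $\gamma\in[0,1)$. Action sets may depend on the state. Let $Z$ be the set of pairs $z=(s,\mathbf a)$ of a state and an available joint action, and let $M=|Z|$.

A *model* $q$ assigns a distribution $q_z$ on $S$ to each $z\in Z$. We write $q_zf=\sum_{s'}q_z(s')f(s')$. The true model is $p$.

Every finite discounted stochastic game has a stationary product policy that is a Nash equilibrium from every state (Fink, 1964). Below, *equilibrium* always means such a policy.

## 3 Related Work

For Markovian rewards, planning in the empirical model was analysed by Azar et al. (2013) and Agarwal et al. (2020). Li et al. (2020) obtained the rate $\tilde O(H^3/\epsilon^2)$ for all $\epsilon\le H$ using a small reward perturbation. Zurek & Chen (2026) obtain the optimal logarithmic factor without it. Zhang et al. (2020) treat zero-sum games, and Subramanian et al. (2023) state corresponding bounds for general-sum games. These works use independent samples at different states, which counterfactual experience does not provide. Bourel et al. (2023) exploit known RMs for single-agent regret minimization.

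Reusing a sample is the subject of adaptive data analysis (Dwork et al., 2015). Our first example implements a familiar overfitting attack, selecting the signs favoured by the sample (see Blum & Hardt, 2015), through an agent's best response. Private multiplicative weights answers many adaptive queries with a sample size cubic in the inverse accuracy (Hardt & Rothblum, 2010; Bassily et al., 2016). Lyu & Talwar (2024) give a nearly matching lower bound for mechanisms that are also accurate on their sample. Our learner has more information, since it knows the rule that generates the queries. Related restrictions on the analyst were studied by Elder (2016) and Nissim et al. (2023).

Our upper bound for replay uses uniform stability (Feldman & Vondrák, 2019; Bousquet et al., 2020). Our learner draws on four earlier ideas: multiplicative corrections to a model, as in Hardt & Rothblum (2010); comparison with mixtures, as in Audibert (2007); penalized maximization, as in Ekeland (1974); and recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

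## 4 Counterfactual Experience in Stochastic Games

We use the stochastic games with reward machines (SGRRMs) of CROM (2026). Each agent has a deterministic automaton that reads a label of the next environment state and outputs a reward on each of its transitions.

A *cross-product state* is $x=(s,u)\in S\times U$. If the environment moves to $s'$, the machines determine the next cross-product state, written $x\oplus s'$, and agent $j$'s reward $r^j(x,s')$. Under Assumption 3 of CROM (2026), each agent's RM state determines all the others, so $U$ can be identified with one agent's RM state set.

Let $V_q^j(\pi,x)=\mathbb E\sum_{t\ge0}\gamma^tr_t^j$ be the value of $\pi$ from $x$ in model $q$.

**Definition 1.** A stationary product policy $\pi$ on $S\times U$ is an *$\epsilon$-equilibrium* if
$$V_p^j((\tilde\pi^j,\pi^{-j}),x)\le V_p^j(\pi,x)+\epsilon$$
for every agent $j$, state $x$ and possibly history-dependent deviation $\tilde\pi^j$.

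This is the approximate form of Definition 4 of CROM (2026). A game is *cooperative* if all agents have the same reward. It is *competitive* if it has two agents and $r^1+r^2=1$.

## 5 Learning from Counterfactual Experience

### 5.1 Replay

Let $\hat p_z$ be the empirical distribution of the transitions sampled at $z$. Copying each transition into every RM state produces the SGRRM with model $\hat p$, which we call the *empirical game*.

**Definition 2.** *Replay* returns an equilibrium of the empirical game. In a cooperative game, it returns a deterministic jointly optimal policy.

This idealizes training to convergence on a fixed buffer, with exact value tables and correct opponent models.

### 5.2 Audited Model Fitting

Our second learner seeks a model that is accurate on the quantities used by that model's own equilibrium.

A *bet* is a pair $(z,b)$ with $z\in Z$ and $b:S\to[1,2]$. Its *gain against $q$ under $p$* is
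$$p_z\ln b-\ln(q_zb).$$

For each model $q$, fix an equilibrium $\pi_q$. Put $W^j(x)=V_q^j(\pi_q,x)/H$ and
$$Y_x^j(s')=(1-\gamma)r^j(x,s')+\gamma W^j(x\oplus s').$$
For rewards in $[0,1]$ and $\theta\in(0,1]$, let $\mathcal B_\theta(q)$ list, in a fixed order, the bets
$$\big((s,\mathbf a),\,1+\theta Y_x^j\big),\qquad \big((s,\mathbf a),\,1+\theta(1-Y_x^j)\big)$$
over all $j$, $x=(s,u)$ and $\mathbf a$. The list has $K=2NM|U|$ entries. We use the parameters
$$\theta=\frac{\epsilon}{2H},\qquad \kappa=\frac{\epsilon^2}{8H^3},\qquad \zeta=\frac\kappa5. \tag{1}$$

A *program* $\omega$ is a word over $\{1,\dots,K,[,]\}$ with balanced brackets. Its length is $|\omega|$. It transforms a model $q$ into a model $q\cdot\omega$ as follows.

- The empty program does nothing, and $q\cdot(\omega\omega')=(q\cdot\omega)\cdot\omega'$.
- The letter $k$ takes the $k$-th bet $(z,b)$ of $\mathcal B_\theta(q)$ and replaces $q_z(s')$ by
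$$(1-\zeta)\frac{q_z(s')b(s')}{q_zb}+\frac{\zeta}{|S|}.$$
- Brackets take a midpoint: $q\cdot[\omega]=\frac12(q+q\cdot\omega)$.

For a failure probability $\delta$, set
$$J=\Big\lceil\log_2\frac{M\ln|S|}{\zeta}\Big\rceil,\quad \eta=\frac1{48J},\quad B=\ln\frac{|S|}{\zeta},\quad n_1=\Big\lceil\frac{8B}{\eta^2\zeta}\ln\frac{4(K+2)J}{\delta}\Big\rceil .$$

**Algorithm 1 (Audited Model Fitting).**

1. Let every $q_z$ be uniform, and set $c=\zeta$.
2. Repeat $J$ times:
   - Take $n_1$ unused transitions from each pair, with empirical model $\hat p$.
   - Choose a program $\hat\omega$ maximizing $\sum_z\hat p_z\ln(q\cdot\omega)_z-(1+44\eta)c|\omega|$.
   - Set $q\leftarrow q\cdot\hat\omega$ and $c\leftarrow(1+1/J)c$.
3. Return $\pi_q$.

Every model reached by a program has all probabilities at least $\zeta/|S|$. The likelihood term is therefore bounded, and the maximization is a finite search.

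## 6 Theoretical Results

We make two assumptions. Throughout, $0<\epsilon\le H$, $0<\delta<1$, and $C$ denotes a sufficiently large absolute constant. The proofs are in Appendices C–G.

**Assumption 1.** Rewards lie in $[0,1]$, the learner knows all the machines, and policies observe the cross-product state.

**Assumption 2.** The learner receives $n\ge1$ transitions from each $p_z$, all independent.

We begin with replay in mixed games.

**Theorem 1.**

(a) Let $H\ge8$ and $\epsilon\le H/48$, and let $m\ge1000$ be an integer. There is a two-agent turn-based SGRRM with at most two actions per state, $|S|=2m+6$ and $|U|=12m+19$, with the following property. For every
$$n\le\frac{mH^3}{10^4\epsilon^2},$$
with probability at least $1/2$, every output of replay admits a deviation that gains more than $\epsilon$ at the initial state.

(b) In every SGRRM, if $n\ge80H^3(|S|+\ln(M/\delta))/\epsilon^2$, then with probability at least $1-\delta$ every output of replay is an $\epsilon$-equilibrium.

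In cooperative and competitive games the linear dependence disappears, but a different cost remains.

**Theorem 2.**

(a) Let $H\ge8$ and $\epsilon\le H/8$. There is a single-agent SGRRM with at most two actions per state and $|S|,|U|=O(H^5/\epsilon^2)$, with the following property. For every $n\le H^3/(100\epsilon)$, with probability one, every output of replay is more than $\epsilon$ from optimal at the initial state.

(b) In every cooperative or competitive SGRRM, if
$$n\ge CH^3\Big(\frac1{\epsilon^2}+\frac{\ln n}{\epsilon}\Big)\ln\frac{8M|U|}{\delta},$$
then with probability at least $1-\delta$ every output of replay is an $\epsilon$-equilibrium. In the cooperative case it is also jointly $\epsilon$-optimal.

The game in (a) is cooperative, and it becomes competitive on adding an opponent with one action. Next, we show that both costs can be avoided.

**Theorem 3.** Let $\lambda=\ln(2MH^2/\epsilon)$. In every SGRRM, Algorithm 1 returns an $\epsilon$-equilibrium with probability at least $1-\delta$, using
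$$n\le C\,\frac{H^3}{\epsilon^2}\,\lambda^4\ln\frac{NM|U|\lambda}{\delta}$$
transitions per pair.

**Theorem 4.** Let $H\ge8$ and $\epsilon\le H/48$, and let $m\ge23$ be an integer. There is a family of single-agent SGRRMs, differing only in $p$, with $|S|=2m+5$ and $m/4\le\ln|U|\le2m$. Any learner that returns an $\epsilon$-equilibrium with probability at least $1/2$ on every member needs
$$n\ge\frac{H^3\ln|U|}{25600\,\epsilon^2}.$$

Assumption 2 can be replaced by a covering condition that does not mention RM states.

**Corollary 1.** Suppose that, after any history, a behaviour policy tries every pair in $Z$ within $L$ steps with probability at least $1/2$. With $n$ as in Theorem 3, one trajectory of length $L\lceil4n+8\ln(1/\delta)\rceil$ suffices to find an $\epsilon$-equilibrium with probability at least $1-2\delta$.

**Significance of Results:** The proof of Theorem 3 also applies to the cross-product game viewed as an ordinary stochastic game. Thus $\tilde O(H^3/\epsilon^2)$ real transitions in each RM state suffice, for a total of $\tilde O(|U|H^3/\epsilon^2)$ per pair. Theorem 1 shows that replay can need as many, up to logarithms. Theorems 3 and 4 show that the factor $|U|$ can nevertheless be reduced to $\ln|U|$, and in general no further. Theorem 3 does not need the assumption of CROM (2026) that stage equilibria are global optima or saddle points.

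## 7 Hard Instances & Reflection

In all three games, the label of a state is the state itself. Unspecified RM transitions are self-loops, and unspecified rewards are zero. Only one state, $d$, has a random transition, and it has a single action.

**Game 1 (Theorem 1).** Let $\alpha=6\epsilon/H$ and $n_0=mH^3/(10^4\epsilon^2)$.

At the initial state, agent 1 chooses one of two states, *risky* or *safe*. Both lead to $d$. From $d$, the environment stays with probability $\gamma$. Otherwise it *emits* a uniformly random state $(\ell,y)\in[m]\times\{+,-\}$. There agent 2 announces a sign $g$ by moving to a state $c_g$, which leads back to $d$.

The agents share one automaton. It records, in turn, agent 1's choice, the first emission $(\ell,y)$, and the first announcement $g$. At the second emission it enters an absorbing state. This state retains the choice, $y$, $g$, and whether the second emission equalled $(\ell,g)$. The automaton has $1+2+4m+8m+16$ states. The rewards are as follows.

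- Agent 1 receives $\min\{1,\epsilon\}$ once for choosing *risky*. From the first announcement onward, it receives $\mathbf 1[g=y]$ per step if it chose *risky*, and $\frac12+\alpha$ per step if it chose *safe*.
- Agent 2 receives $1/n_0$ on making its first announcement, if that announcement is $+$. From the second emission onward, it receives $1$ per step if that emission equalled $(\ell,g)$.

Agent 2 predicts the second emission by the majority sign in the buffer. The same buffer supplies the first emission, so agent 1 wrongly concludes that $g$ is correlated with $y$.

The shared automaton satisfies Assumption 3 of CROM (2026). Also, each stage game has at most one mover, with two actions. Each pure stage equilibrium is therefore a global optimum or a saddle point, although the type can vary between states.

**Game 2 (Theorem 2).** Let $m=\lceil H^5/\epsilon^2\rceil$ and $f=3\epsilon/H$.

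The initial state $d$ leads to a uniformly random state $\ell\in[m]$. There the agent can *pass*, returning to $d$, or *take*, moving to a state $\bar\ell$ that leads to $d$.

The RM starts in $u_0$. It moves from $u_0$ to $u_\ell$ on reading $\bar\ell$, and from $u_\ell$ to an absorbing state $u_{\rm win}$ on reading $\ell$. A transition ending in $u_0$, in $u_\ell$ with $\ell\in[m]$, or in $u_{\rm win}$ pays $0$, $f$ or $1$, respectively.

All labels are equally good in the true game. Replay, however, waits for a label that appears in its buffer.

**Game 3 (Theorem 4).** Fix a code $\mathcal C\subseteq\{\pm1\}^m$ with $|\mathcal C|\ge e^{m/8}$ and pairwise Hamming distances at least $m/4$. Such a code exists by the Gilbert–Varshamov bound. Let $\alpha=20\epsilon/H$.

At the initial state the agent can stay or move to $s_0$. While it stays, the RM cycles through the ordered pairs of distinct codewords. At $s_0$, the agent moves to one of two states, and the RM keeps the corresponding member $v$ of its pair. Both states lead to $d$.

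The model is indexed by an unknown $w\in\mathcal C$. From $d$, the environment stays with probability $\gamma$, and enters the absorbing state $(\ell,y)\in[m]\times\{\pm1\}$ with probability
$$\frac{1+\alpha yw_\ell}{2mH}.$$
The RM then enters one of two absorbing states. From that transition onward it pays $1$ per step if $y=v_\ell$, and $0$ otherwise.

## 8 Concluding Remarks

Counterfactual experience contains enough information to learn a general-sum equilibrium at nearly the single-agent Markovian rate per pair. Exact replay does not always extract it. In cooperative and competitive games, replay is nearly optimal for $\epsilon\le1$ and can lose a factor of order $\epsilon$, up to logarithms, beyond that. In mixed games it can lose essentially the whole benefit of sharing experience across RM states.

## A Appendix Preamble

Appendix B lists limitations. Appendix C proves two lemmas used in the upper bounds. Appendices D–G prove Theorems 1–4 in order.

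## B Limitations

1. The replay lower bounds concern exact solutions of the empirical game. They do not cover early stopping, regularization, or single-pass tabular CROM.
2. Algorithm 1 needs every agent's machine, and it solves many games in an exhaustive search.
3. We do not claim that the factor $\lambda^4$ is optimal.
4. Theorem 2(a) uses a machine of size $O(H^5/\epsilon^2)$. We do not determine the exact cost of replay for smaller machines.
5. Theorem 4 uses the requirement of equilibrium at every state. The other two lower bounds hold at the initial state.

## C A Certificate for Equilibrium

**Proof Sketch:** If no listed bet has a large gain, a logarithmic transform of the model's value satisfies an approximate Bellman inequality in the true game. We sum this inequality along a trajectory.

**Lemma 1.** Let $p,q$ be any models, let $\pi=\pi_q$ be any equilibrium of $q$, and let $\theta\in(0,1]$ and $\kappa\ge0$. Suppose every bet in $\mathcal B_\theta(q)$ has gain at most $\kappa$ against $q$ under $p$. Put $\xi=\theta/2+\kappa H/\theta$. Then, for all $j$, $x$ and $\tilde\pi^j$,
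$$V_p^j((\tilde\pi^j,\pi^{-j}),x)\le H(W^j(x)+\xi),\qquad V_p^j(\pi,x)\ge H(W^j(x)-\xi).$$
In particular, with the parameters (1), $\pi$ is an $\epsilon$-equilibrium.

*Proof.* We drop the index $j$ from $r$, $W$ and $Y$, and let $\phi(y)=\ln(1+\theta y)$. Since $\pi$ is an equilibrium of $q$, every action $a^j$ satisfies
$$\mathbb E_{\mathbf a^{-j}\sim\pi^{-j}(x)}\,q_{s,\mathbf a}Y_x\le W(x),$$
with equality on average over $a^j\sim\pi^j(x)$.

The hypothesis gives $p_{s,\mathbf a}\phi(Y_x)\le\phi(q_{s,\mathbf a}Y_x)+\kappa$. The function $\phi$ is increasing and concave. Hence, along a trajectory of $(\tilde\pi^j,\pi^{-j})$ under $p$,
$$(1-\gamma)\mathbb E\phi(r_t)+\gamma\mathbb E\phi(W(x_{t+1}))\le\mathbb E\phi(Y_{x_t}(s_{t+1}))\le\mathbb E\phi(W(x_t))+\kappa .$$
Multiplying by $\gamma^t$ and summing gives
$$(1-\gamma)\sum_t\gamma^t\,\mathbb E\phi(r_t)\le\phi(W(x_0))+\kappa H.$$
On $[0,1]$ we have $\theta y-\theta^2/2\le\phi(y)\le\theta y$, and the first claim follows.

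For the second claim, apply the same argument along a trajectory of $\pi$ to $1-r$, $1-W$ and $1-Y$, using the equality above. Finally, (1) gives $2H\xi=\epsilon$. ∎

**Lemma 2.** For any distribution $\mu$ on $S$ and any $h:S\to[0,\ln2]$,
$$\ln(\mu e^h)\ge\mu h+\tfrac14\operatorname{Var}_\mu(h).$$

*Proof.* Let $\psi(t)=\ln(\mu e^{th})$. For $t\in[0,1]$, $\psi''(t)$ is the variance of $h$ under a distribution whose density with respect to $\mu$ is at least $1/2$. So $\psi''(t)\ge\operatorname{Var}_\mu(h)/2$. Taylor's theorem at $0$ gives the claim. ∎

## D Proof of Theorem 1

**Proof Sketch:** We solve the empirical version of Game 1 backwards. Agent 2 announces majority signs, whose apparent accuracy makes agent 1 choose *risky*. For the upper bound, we control all bets at once.

*Proof of (a).* Let $k_{\ell,y}$ count the occurrences of $(\ell,y)$ among the $n$ samples at $d$. Put
$$k=\sum_{\ell,y}k_{\ell,y},\qquad X=\sum_\ell|k_{\ell,+}-k_{\ell,-}|,\qquad D=\frac{\gamma^2H}{1-\gamma(1-k/n)}>1.$$

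*Agent 2's choice.* After a first emission $(\ell,y)$, the empirical value of announcing $g$ is
$$\frac{\mathbf 1[g=+]}{n_0}+\frac{Dk_{\ell,g}}{n}.$$
No later action affects any reward. Since $D/n>1/n_0$, the unique best announcement is $+$ if $k_{\ell,+}\ge k_{\ell,-}$, and $-$ otherwise. It depends neither on $y$ nor on agent 1's choice.

*Agent 1's choice.* Given these announcements, the empirical advantage of *risky* over *safe* is
$$\min\{1,\epsilon\}+\frac{\gamma D}{n}\Big(\frac X2-\alpha k\Big).$$
So every empirical equilibrium chooses *risky* when $X\ge2\alpha k$.

In the true game, $y$ is uniform given $\ell$, so $g=y$ with probability $1/2$. Switching to *safe* then gains
$$\frac{\gamma^3H}{1+\gamma}\,\alpha-\min\{1,\epsilon\}>\frac{H\alpha}{3}-\epsilon=\epsilon,$$
where we used $\gamma\ge7/8$.

*The probability that $X\ge2\alpha k$.* Conditional on $k$, the emissions are independent and uniform. Put $e_k=k/\sqrt{1+3k/m}$. We claim that $\Pr(X\ge e_k/2\mid k)\ge3/4$.

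If $k\le20$, the emissions have distinct indices $\ell$ with probability at least $1-190/m>3/4$. In that case $X=k$.

Now let $k\ge21$ and $\mu=k/m$. The difference $k_{\ell,+}-k_{\ell,-}$ has second moment $\mu$ and fourth moment at most $\mu+3\mu^2$. By Hölder's inequality, its mean absolute value is at least $\mu/\sqrt{1+3\mu}$. Thus $\mathbb E[X\mid k]\ge e_k$. Changing one emission changes $X$ by at most $2$, so the bounded-differences form of the Efron–Stein inequality gives $\operatorname{Var}(X\mid k)\le k$. By Chebyshev's inequality,
$$\Pr(X<e_k/2\mid k)\le\frac{4k}{e_k^2}=\frac4k+\frac{12}m<\frac14 .$$
This proves the claim.

By Markov's inequality, $k\le4n/H$ with probability at least $3/4$. On that event, using $\alpha\le1/8$ and $n\le n_0$,
$$16\alpha^2\Big(1+\frac{3k}m\Big)\le\frac14+\frac{192\cdot36}{10^4}<1,$$
so $e_k/2\ge2\alpha k$. Both events hold with probability at least $1/2$. ∎

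*Proof of (b).* Fix a pair $z$ and omit its index. Let $\Delta^2=\sum_{s'}(\sqrt{p(s')}-\sqrt{\hat p(s')})^2$, and recall that $\Delta^2\le\mathrm{KL}(\hat p\|p)$. We have
$$p-\hat p=(\sqrt p-\sqrt{\hat p})^2+2\sqrt{\hat p}\,(\sqrt p-\sqrt{\hat p}).$$
For any bet $b$, let $h=\ln b$ and sum this identity against $h-\hat ph$. The Cauchy–Schwarz inequality gives
$$(p-\hat p)h\le\Delta^2+2\Delta\sqrt{\operatorname{Var}_{\hat p}(h)}\le5\Delta^2+\tfrac14\operatorname{Var}_{\hat p}(h).$$
By Lemma 2, every bet at $z$ has gain at most $5\,\mathrm{KL}(\hat p\|p)$ against $\hat p$.

Agrawal (2020) proves that $\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/n)^{-(|S|-1)}$ for $0\le t<n$. Take $t=n/2$, and apply Markov's inequality and a union bound over $Z$. With probability at least $1-\delta$, all gains are at most
$$\frac{10(|S|+\ln(M/\delta))}{n}\le\kappa .$$
Lemma 1 completes the proof. ∎

## E Proof of Theorem 2

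**Proof Sketch:** In Game 2, one occurrence in the buffer raises a label's apparent value by about $H^2/(H+n)$. The agent will give up a comparable amount at every step to find such a label. For the upper bound, we use the fact that one sample cannot move an optimal or minimax value by more than $H^2/n$.

*Proof of (a).* Let $T$ be the set of labels sampled at $d$, so $|T|\le n$.

Consider the empirical game from $(\ell,u_0)$ with $\ell\in T$. Suppose the agent takes and then always passes. Its draws occur at times $2,4,\dots$, and each wins with probability at least $1/n$. The winning time $\tau$ satisfies
$$\mathbb E\gamma^\tau\ge\frac{\gamma^2}{n(1-\gamma^2)+\gamma^2}\ge\frac{\gamma^2H}{H+2n}.$$
So the empirical value of $(\ell,u_0)$ is at least $fH+(1-f)\gamma^2H^2/(H+2n)$.

Now let $\ell\notin T$. Taking has empirical value exactly $fH$, while passing reaches a label of $T$ in two steps. We have $\gamma^4\ge1/2$, $f\le1/2$ and $(1-\gamma^2)H\le2$. So the advantage of passing is at least
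$$\frac{H^2}{4H+8n}-2f.$$
This is positive, because
$$2f(4H+8n)=24\epsilon+\frac{48\epsilon n}{H}\le\frac38H^2+0.48H^2<H^2 .$$
Thus, in RM state $u_0$, replay passes at every label outside $T$.

In the true game, replay therefore earns nothing until a label of $T$ has appeared. Its initial value is at most
$$\sum_t\gamma^t\,\frac{tn}{m}\le\frac{H^2n}{m}\le\frac{\epsilon}{100}.$$
Taking the first label earns at least $\gamma fH>2\epsilon$. ∎

For (b) we use two published inequalities. In both, $\hat\mu$ is the empirical distribution of $n\ge2$ independent samples from $\mu$, and $\iota\ge1$.

- **Stability** (Bousquet et al., 2020). Let $g$ be a sample-dependent function with $|g|\le A$. Suppose that replacing one sample changes $g$ by at most $\beta$ in the supremum norm. With probability at least $1-e^{-\iota}$,
$$|(\mu-\hat\mu)g|=O\big(\beta\iota\ln n+A\sqrt{\iota/n}\big).$$
- **Empirical Bernstein** (Maurer & Pontil, 2009). For a fixed $h$ with values in $[0,1]$, with probability at least $1-2e^{-\iota}$,
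$$(\mu-\hat\mu)h\le\sqrt{\frac{2\iota\operatorname{Var}_{\hat\mu}(h)}{n-1}}+\frac{7\iota}{3(n-1)}.$$
The right side is at most $\operatorname{Var}_{\hat\mu}(h)/8+13\iota/n$.

*Proof of (b).* In a cooperative game, treat the team as one agent. In either case, let $W_q$ be agent 1's optimal or minimax value in model $q$, divided by $H$. The bets depend only on $W_q$, and not on the choice of equilibrium. Since $Y^2=1-Y^1$ in the competitive case, there are $2M|U|$ bets to check.

Put $\iota=\ln(8M|U|/\delta)$ and $\rho=\sqrt{2H\iota/n}$. The hypothesis on $n$ gives $n\ge2$ and $\rho\le1$.

*Step 1: the values are accurate.* A bet $(z,b)\in\mathcal B_\rho(p)$ does not depend on the data. The product of $b(s')/(p_zb)$ over the samples at $z$ has mean $1$. By Markov's inequality, $\hat p_z\ln b-\ln(p_zb)\le\iota/n$ except with probability $e^{-\iota}$.

Suppose this holds for all these bets. Apply Lemma 1 with $p$ as the model and $\hat p$ as the truth. Its error is $\rho/2+H\iota/(n\rho)=\rho$, so
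$$\|W_{\hat p}-W_p\|_\infty\le\rho. \tag{2}$$
For a team, this uses both conclusions of the lemma. For a competitive game, it uses the deviation bound for each agent.

*Step 2: the errors are stable.* Replacing one sample changes the normalized Bellman or Shapley operator by at most $1/n$ on $[0,1]$-valued functions. This operator is a $\gamma$-contraction, so $W_{\hat p}$ changes by at most $H/n$.

Take $\theta$ from (1). Fix a position in the list $\mathcal B_\theta(q)$, with pair $z$, and let $h_q$ be the logarithm of the bet in that position. Then
$$\|h_q-h_{q'}\|_\infty\le\theta\|W_q-W_{q'}\|_\infty .$$
Let $g$ be $h_{\hat p}-h_p$ clipped to $[-\theta\rho,\theta\rho]$. Condition on the samples at all other pairs, and apply the stability inequality with $A=\theta\rho$ and $\beta=\theta H/n$. Except with probability $e^{-\iota}$,
$$|(p_z-\hat p_z)g|=O(\theta H\iota\ln n/n).$$
When (2) holds, $g=h_{\hat p}-h_p$.

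*Step 3: the gains are small.* Apply the empirical Bernstein inequality to the fixed function $h_p$. By (2),
$$\operatorname{Var}_{\hat p_z}(h_p)\le2\operatorname{Var}_{\hat p_z}(h_{\hat p})+2\theta^2\rho^2,$$
and $\theta^2\rho^2\le2\theta H\iota/n$. Adding the bound of Step 2 gives
$$(p_z-\hat p_z)h_{\hat p}\le\tfrac14\operatorname{Var}_{\hat p_z}(h_{\hat p})+O\Big(\frac\iota n(1+\theta H\ln n)\Big).$$
By Lemma 2, the gain of this bet against $\hat p$ is $O(\iota(1+\epsilon\ln n)/n)$. This is at most $\kappa$ when $C$ is large enough.

The total failure probability is at most $2M|U|\cdot4e^{-\iota}=\delta$. Lemma 1 gives both conclusions. ∎

## F Proof of Theorem 3 and Corollary 1

**Proof Sketch:** We track how much any program can improve the true log-likelihood, after a charge proportional to its length. One fresh batch halves this quantity and raises the charge only slightly. After $J$ batches, no single bet can have a large gain.

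Let $\Lambda(q)=\sum_zp_z\ln q_z$. Call a model $q$ *$(c,R)$-settled* if
$$\Lambda(q\cdot\omega)-\Lambda(q)\le c|\omega|+R\quad\text{for every program }\omega.$$

**Lemma 3.** Suppose a round of Algorithm 1 starts with charge $c\ge\zeta$ and a $(c,R)$-settled model, where $R\ge0$. With conditional probability at least $1-\delta/J$, it ends with a $((1+1/J)c,R/2)$-settled model.

*Proof.* Condition on the earlier batches. This fixes $q$ and every model $q\cdot\omega$. For a program $\omega$, let $g_z(s')=\ln\big((q\cdot\omega)_z(s')/q_z(s')\big)$, so that $|g_z|\le B$. Define
$$G(\omega)=\sum_zp_zg_z,\qquad \hat G(\omega)=\sum_z\hat p_zg_z,\qquad v(\omega)=\sum_zp_zg_z^2 .$$

*Step 1: midpoints bound the second moment.* For $y\ge0$ we have $\tanh y\ge y/(1+y)$. Integrating gives $\ln\cosh y\ge y^2/(2+2y)$. Since $B\ge2$, every $|g|\le B$ satisfies
$$\ln\frac{1+e^g}{2}=\frac g2+\ln\cosh\frac g2\ge\frac g2+\frac{g^2}{8B}.$$
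Hence $G([\omega])\ge G(\omega)/2+v(\omega)/(8B)$. If $\omega$ is nonempty, then $[\omega]$ has length at most $3|\omega|$. Since $q$ is settled,
$$\frac{v(\omega)}{8B}\le3c|\omega|+R-\frac{G(\omega)}2. \tag{3}$$

*Step 2: concentration over all programs.* Put $t=\eta/(8B)$ and $\iota=\ln(4(K+2)J/\delta)$. For $|y|\le1$ we have $e^y\le1+y+y^2$. By independence,
$$\mathbb E\exp\big(\pm tn_1(\hat G-G)\big)\le\exp(n_1t^2v).$$
So, except with probability $2e^{-\iota|\omega|}$,
$$|\hat G(\omega)-G(\omega)|\le t\,v(\omega)+\frac{\iota|\omega|}{tn_1}.$$
There are at most $(K+2)^\ell$ programs of length $\ell$. The total failure probability over nonempty programs is at most $2\sum_{\ell\ge1}(\delta/(4J))^\ell\le\delta/J$.

The choice of $n_1$ gives $\iota/(tn_1)\le\eta c$. Together with (3), this shows that outside the failure event,
$$|\hat G(\omega)-G(\omega)|\le\eta\Big(4c|\omega|+R-\frac{G(\omega)}2\Big)\quad\text{for all }\omega. \tag{4}$$
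For the empty program, (4) is trivial.

*Step 3: the selected program is short.* Comparing $\hat\omega$ with the empty program and using (4),
$$(1+44\eta)c|\hat\omega|\le\hat G(\hat\omega)\le(1-\eta/2)G(\hat\omega)+\eta(4c|\hat\omega|+R). \tag{5}$$
Substituting $G(\hat\omega)\le c|\hat\omega|+R$ gives $40\eta c|\hat\omega|\le(1+\eta/2)R$. Inequality (5) also gives $(1-\eta/2)G(\hat\omega)\ge-\eta R$. As $\eta\le1/48$, we obtain
$$8\eta c|\hat\omega|\le R/4,\qquad G(\hat\omega)\ge-R. \tag{6}$$

*Step 4: no continuation gains much.* For any $\omega$, the optimality of $\hat\omega$ gives
$$\hat G(\hat\omega\omega)\le\hat G(\hat\omega)+(1+44\eta)c|\omega|.$$
Apply (4) to $\hat\omega\omega$ and to $\hat\omega$. This yields
$$(1+\eta/2)G(\hat\omega\omega)\le(1-\eta/2)G(\hat\omega)+(1+48\eta)c|\omega|+8\eta c|\hat\omega|+2\eta R .$$
Subtract $(1+\eta/2)G(\hat\omega)$ and use (6):
$$(1+\eta/2)\big(G(\hat\omega\omega)-G(\hat\omega)\big)\le(1+48\eta)c|\omega|+\frac R4+3\eta R\le\Big(1+\frac1J\Big)c|\omega|+\frac R2 .$$
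The right side is nonnegative, so it also bounds $G(\hat\omega\omega)-G(\hat\omega)$. This difference equals $\Lambda((q\cdot\hat\omega)\cdot\omega)-\Lambda(q\cdot\hat\omega)$. ∎

*Proof of Theorem 3.* Since $\Lambda\le0$, the uniform model is $(\zeta,M\ln|S|)$-settled. By Lemma 3 and the choice of $J$, the final model $q$ is $(e\zeta,\zeta)$-settled with probability at least $1-\delta$.

Consider any bet $(z,b)\in\mathcal B_\theta(q)$. The one-letter program that applies it increases $\Lambda$ by at least
$$p_z\ln b-\ln(q_zb)+\ln(1-\zeta).$$
The gain of the bet is therefore at most $(e+1)\zeta-\ln(1-\zeta)$. Since $\zeta\le1/40$, this is at most $5\zeta=\kappa$. By Lemma 1, $\pi_q$ is an $\epsilon$-equilibrium.

The algorithm uses
$$Jn_1=O\Big(\frac{J^3B}{\kappa}\ln\frac{4(K+2)J}{\delta}\Big)$$
samples per pair. Both $J$ and $B$ are $O(\lambda)$, which gives the stated bound. ∎

*Proof of Corollary 1.* For each pair $z$, draw an independent sequence from $p_z$ in advance. Let the $i$-th visit to $z$ use the $i$-th entry. This construction gives the trajectory its correct law. Algorithm 1, run on the first $n$ entries of each sequence, fails with probability at most $\delta$.

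Split the trajectory into $k=\lceil4n+8\ln(1/\delta)\rceil$ blocks of length $L$. The number of blocks that cover $Z$ stochastically dominates $\mathrm{Bin}(k,1/2)$. By Hoeffding's inequality, it is at least $k/4\ge n$ except with probability $e^{-k/8}\le\delta$. On that event, all the required entries are observed. ∎

## G Proof of Theorem 4

**Proof Sketch:** A policy that is nearly optimal in every RM state of Game 3 identifies the hidden codeword. Each sample carries only $O(\epsilon^2/H^3)$ information about it.

*Proof.* The machine has $|\mathcal C|^2+2$ states, so $m/4\le\ln|U|\le2m$. In model $w$, selecting the codeword $v$ at $s_0$ has value
$$\frac{\gamma^2H}{1+\gamma}\Big(\frac12+\frac{\alpha\langle v,w\rangle}{2m}\Big).$$
If $v\ne w$, then $\langle v,w\rangle\le m/2$. Since $\gamma^2/(1+\gamma)>2/5$, selecting $v$ instead of $w$ loses more than $H\alpha/10=2\epsilon$.

An $\epsilon$-equilibrium therefore selects $w$ with probability greater than $1/2$ from every pair containing $w$. No two codewords can both have this property. So the learner's output identifies $w$ with probability at least $1/2$.

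Let $w$ be uniform on $\mathcal C$. Write $p^w$ for the distribution at $d$, and $p^0$ for the same distribution with $\alpha=0$. Then
$$\mathrm{KL}(p^w\|p^0)\le\chi^2(p^w\|p^0)=\alpha^2/H .$$
No other transition depends on $w$, so the mutual information between $w$ and the data is at most $n\alpha^2/H$. Fano's inequality gives
$$\frac{n\alpha^2}{H}\ge\frac12\ln|\mathcal C|-\ln2\ge\frac m{16}-\ln2\ge\frac m{32}.$$
Hence $n\ge mH^3/(12800\epsilon^2)\ge H^3\ln|U|/(25600\epsilon^2)$. ∎
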